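\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cl}{\mathscr{C}^1}
\newcommand{\dH}{\mathrm{dist}_H}
\newcommand{\dK}{\mathrm{dist}_K}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{On the metrics induced by definable multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tame geometry, multifunctions, Hausdorff distance, definable metric spaces, bi-Lipschitz embeddings}
\subjclass{32B20, 03C64, 54B20, 30L05}

\begin{abstract}
The Hausdorff distance between the values of a definable multifunction is a definable pseudometric on its domain. We ask which pseudometrics arise in this way. In a polynomially bounded o-minimal structure, we prove that a bounded definable pseudometric is bi-Lipschitz equivalent to one of them if and only if all definable curves have finite length. It is then realized, up to a factor $1+\varepsilon$, by subsets of $\R^{k+1}$, where $k$ is the dimension of the domain. This is sharp in two ways. One cannot take $\varepsilon=0$, whatever the dimension of the target. For semi-algebraic or globally subanalytic multifunctions, one cannot lower $k+1$, whatever the distortion.
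\end{abstract}

\maketitle

\section{Introduction}

We fix a polynomially bounded o-minimal structure on the real field, and the word \textit{definable} refers to it (see \cite{vdDM}). Its \textit{field of exponents} consists of the real numbers $\mu$ for which $t\mapsto t^\mu$ is definable. For semi-algebraic or globally subanalytic sets this field is $\Q$. We denote by $|\cdot|$ the Euclidean norm, and write $f\asymp g$ if $g/C\leq f\leq Cg$ for some constant $C>0$. Recall that for nonempty compact sets $A,B\subset\R^n$,
$$
\dH(A,B)=\max_{p\in\R^n}|d(p,A)-d(p,B)|.
$$

\begin{dfn}
A multifunction $F\colon X\to\mathscr{P}(\R^n)$ is \textit{definable} if its graph $\{(x,y)\mid y\in F(x)\}$ is. We call $F$ \textit{closed} if its values are closed, \textit{compact} if they are compact and nonempty, and \textit{bounded} if they all lie in one ball. The pseudometric \textit{induced} by a compact multifunction is
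$$
\rho_F(x,x')=\dH(F(x),F(x')),\quad x,x'\in X.
$$
\end{dfn}

Note that a compact $F$ is bounded iff $\rho_F$ is. Induced pseudometrics can be far from Euclidean.

\begin{ex}
Let $F(x,r)=[-2,2]\setminus(x-r,x+r)$ for $x,r\in(0,1)$. Then $\rho_F((x,r),(x',r))=\min\{|x-x'|,r\}$. This space contains arbitrarily large equilateral sets, so it has no bi-Lipschitz embedding in any $\R^n$.
\end{ex}

Denkowski and Pe\l szy\'nska proved that $\rho_F$ is definable when $F$ is (\cite{DP} Theorem 5.4). They proved the same for closed multifunctions and the metric
$$
\dK(A,B)=\dH(\jmath(A)\cup\{\infty\},\jmath(B)\cup\{\infty\})
$$
of the Kuratowski convergence (\cite{DP} Theorem 6.3). Here $\jmath\colon\R^n\to\mathbb{S}^n\setminus\{\infty\}$ is the inverse stereographic projection. We are interested in the converse: \textit{which definable pseudometrics come from definable multifunctions, and how large must the target space be?} The answer involves only curves.

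\begin{dfn}
Let $\rho$ be a definable pseudometric on $X$. The \textit{length} of a map $\gamma\colon(0,1)\to X$ is the supremum of the sums $\sum_i\rho(\gamma(t_{i-1}),\gamma(t_i))$ over $0<t_0<\dots<t_r<1$. We call $\rho$ \textit{arc-rectifiable} if every definable $\gamma$, continuous or not, has finite length.
\end{dfn}

Our main result, Theorem \ref{main}, says that arc-rectifiability characterizes the bounded induced pseudometrics up to bi-Lipschitz equivalence. It gives a realization in $\R^{\dim X+1}$ with distortion $1+\varepsilon$. Theorem \ref{isom} shows that $\varepsilon$ cannot be removed, and Theorem \ref{dim} that $\dim X+1$ cannot be lowered in any dimension. The main step towards Theorem \ref{main} is Theorem \ref{dom}. It turns the finiteness of the length of each single curve, with no uniformity assumed, into a uniform differential inequality.

Definable metric spaces were studied by Walsberg \cite{W1}, \cite{W2}, who lists the pseudometrics $\rho_F$ among his examples, and by Ma\v{r}\'{\i}kov\'a and Walsberg \cite{MW}. These works deal with the topology, the generic local structure and the Hausdorff dimension, none of which decides our question (Example \ref{spiral}). The necessity of our condition is essentially due to Daniilidis and Drusvyatskiy \cite{DDr}, who extended Kurdyka's desingularization \cite{K} to multifunctions of one variable. Embeddings in the opposite direction, of Hausdorff metrics into normed spaces, are considered e.g. in \cite{BS}. We know of no earlier characterization of the induced pseudometrics, nor of lower bounds like those of Sections \ref{secisom} and \ref{secdim}.

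The values of our multifunctions will be graphs, so we record a simple estimate.

\begin{prop}\label{graphs}
If $g,\tilde g$ are $\delta$-Lipschitz real functions on a compact set $Q\subset\R^k$, then their graphs satisfy
$$
\dH(\Gamma_g,\Gamma_{\tilde g})\leq\|g-\tilde g\|_\infty\leq\sqrt{1+\delta^2}\,\dH(\Gamma_g,\Gamma_{\tilde g}).
$$
If $\delta\leq1$ and $\R^k\times\R$ carries the norm $|y|+|t|$, the first inequality is an equality.
\end{prop}
\begin{proof}
The first inequality is obvious. The rest follows from $|g(y)-\tilde g(y)|\leq|g(y)-\tilde g(y')|+\delta|y-y'|$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Preliminaries}

Cell decomposition, definable choice and generic $\Cl$ smoothness will be used freely. We also need two deeper results.

\begin{thm}[Preparation Theorem, \cite{vdDS}]\label{prep}
For every definable $f\colon\R^n\times\R\to\R$ there is a finite definable partition of $\R^{n+1}$ such that on each piece
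$$
f(x,t)=A(x)|t-\theta(x)|^\mu e(x,t),\quad t\neq\theta(x),\quad 1/2<e<2,
$$
with $A,\theta,e$ definable and $\mu$ in the field of exponents.
\end{thm}

In particular, in a definable family of positive germs $\tau$ at $+\infty$, the \textit{exponent} $\mu(\tau)=\lim_{s\to\infty}\log\tau(s)/\log s$ takes only finitely many values (\cite{M} Proposition 5.2).

\begin{thm}[Yomdin--Gromov parametrization, \cite{PW} Theorem 2.3]\label{YG}
A bounded definable set of dimension $j$ is the union of the images of finitely many definable $\Cl$ maps on $(0,1)^j$ with bounded derivatives.
\end{thm}

\begin{rem}\label{minor}
Let $v\colon(0,1)\to[0,\infty]$ be definable. If every finite definable $h$ with $0\leq h\leq v$ is integrable, then so is $v$. Indeed, $v$ cannot be infinite on an interval $(a,b)$, as one sees by taking $h=1/(t-a)$ there. Hence $v$ is finite off a finite set.
\end{rem}

The next proposition is a form of the integrability of the talweg from \cite{DDr}. We include a direct proof.

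\begin{prop}\label{nec}
If $F$ is definable, compact and bounded, then $\rho_F$ is arc-rectifiable.
\end{prop}
\begin{proof}
After composing $F$ with a curve, we must bound the length of $X=(0,1)$. A closed definable multifunction is Kuratowski continuous off a subset of smaller dimension (\cite{DD} Theorem 2.11). As $F$ is bounded, after a finite subdivision we may assume that it is continuous for $\dH$.

Put $D(t,p)=d(p,F(t))$. Let $v(t)$ be the supremum of $|\partial_tD(t,p)|$ over those $p$ for which the derivative exists, with $\sup\varnothing=0$. Each $D(\cdot,p)$ is continuous and piecewise $\Cl$, so $\rho_F(t,t')\leq\int_t^{t'}v$ for $t<t'$.

Let $h$ be finite and definable with $0\leq h\leq v$. Where $h(t)>0$, choose definably $p(t)$ with $|(\partial_tD)(t,p(t))|\geq h(t)/2$. Elsewhere put $p(t)=0$. Choose definably a point $y(t)\in F(t)$ nearest to $p(t)$. Then
$$
D(t',p(t))-D(t,p(t))\leq|y(t')-y(t)|.
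$$
Letting $t'\to t$ from both sides gives $h\leq2|y'|$ off a finite set. The coordinates of $y$ are bounded and piecewise monotone, so $h$ is integrable. By Remark \ref{minor}, so is $v$.
\end{proof}

\section{Fields of seminorms}

\begin{dfn}
A \textit{field of seminorms} on a definable open set $U\subset\R^k$ is a definable function $(x,v)\mapsto N_x(v)$ on $U\times\R^k$ such that each $N_x$ is a seminorm. It is \textit{integrable} if $\int N_\gamma(\gamma')<\infty$ for every definable curve $\gamma$ in $U$ defined on an open interval. It is \textit{dominated} if there are a dense open definable $U'\subset U$ and a bounded definable $\Cl$ map $\Phi\colon U'\to\R^q$ such that
$$
N_x(v)\leq|d_x\Phi(v)|,\quad x\in U',\ v\in\R^k.
$$
\end{dfn}

Both properties are invariant under definable $\Cl$ diffeomorphisms. Integrability also passes to pull-backs by definable $\Cl$ maps. Domination may be checked separately on finitely many disjoint definable open sets with dense union.

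The following lemma will provide the uniformity that is missing from the definition of integrability.

\begin{lem}\label{two}
Let $s_0>1$ and $c>0$. No integrable field of seminorms on $\{(s,u)\mid s>s_0,\ 1<u<s\}$ satisfies $N(\partial_u)\geq c/u$.
\end{lem}
\begin{proof}
Suppose $N$ does. By the Hahn--Banach Theorem and definable choice, there is a definable function $g$ such that
$$
c\left|\frac{du}{u}-g(s,u)\frac{ds}{s}\right|\leq N.
$$
Let $\tau$ be a definable germ at $+\infty$ with $1<\tau(s)<s$. Integrating along its graph, we get
$$
\int^\infty\left|\frac{s\tau'(s)}{\tau(s)}-g(s,\tau(s))\right|\frac{ds}{s}<\infty.
$$
The absolute value is definable, so it has a limit, and this limit must be zero. By l'H\^opital's rule $s\tau'/\tau\to\mu(\tau)$. Hence
\begin{equation}\label{exponent}
\lim_{s\to\infty}g(s,\tau(s))=\mu(\tau)\quad\text{for every such }\tau.
\end{equation}

For large $s$, the discontinuities of $g(s,\cdot)$ lie on the graphs of finitely many definable germs. Choose rationals $0<p<q<1$ such that $[p,q]$ contains none of their exponents. Then $g(s,\cdot)$ is continuous on $[s^p,s^q]$ for large $s$. By \eqref{exponent}, its values at the endpoints tend to $p$ and $q$. So for every real $r\in(p,q)$,
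$$
\tau_r(s)=\min\{u\in[s^p,s^q]\mid g(s,u)=r\}
$$
is defined for large $s$. These germs form a definable family, and $\mu(\tau_r)=r$ by \eqref{exponent}. But such a family has only finitely many exponents.
\end{proof}

\begin{thm}\label{dom}
Every integrable field of seminorms is dominated.
\end{thm}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Write the points of $U$ as $(x,t)\in\R^{k-1}\times\R$ and put $a=N(\partial_t)$. Apply Theorem \ref{prep} to $a$, pass to an open cell, and take $|t-\theta(x)|$ as the new last coordinate. We may thus assume that
$$
U=\{x\in V,\ \alpha(x)<t<\beta(x)\},\qquad a\asymp A(x)t^\mu.
$$
Here $V$ is open, each of $A,\alpha$ is zero or a positive $\Cl$ function, and $\beta$ is $\Cl$ or $\beta\equiv\infty$. By integrability, $\int_\alpha^\beta At^\mu dt<\infty$ for each $x$.

\smallskip
\textit{Step 1. After subdividing $V$, there is a bounded definable $\Cl$ function $\varphi$ with $a\leq C\partial_t\varphi$, for some constant $C>0$.}

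We may assume $A>0$. Suppose first that $\mu\neq-1$. Then
$$
\varphi(x,t)=\int_{\alpha(x)}^tA(x)r^\mu dr
$$
is definable, and we claim that it is bounded. If not, there is a definable $\Cl$ curve $x(s)$, $s>s_0$, with $\sup_t\varphi(x(s),t)>s$. For $1<u<s$ define $t(s,u)$ by $\varphi(x(s),t(s,u))=u$. The pull-back of $N$ by $(s,u)\mapsto(x(s),t(s,u))$ takes on $\partial_u$ the value $a/\partial_t\varphi\asymp1$. This contradicts Lemma \ref{two}.

Now let $\mu=-1$, so that $\alpha>0$ and $\beta<\infty$. Consider the nonincreasing definable function
$$
\chi(r)=\sup\{A(x)\mid\beta(x)/\alpha(x)\geq r\}\in[0,\infty].
$$
Suppose that it does not tend to $0$ as $r\to\infty$. Then there are $c>0$ and a definable $\Cl$ curve $x(s)$ along which $A\geq c$ and $\beta/\alpha\geq s$. The pull-back of $N$ by $(s,u)\mapsto(x(s),u\alpha(x(s)))$ again contradicts Lemma \ref{two}.

Thus $\chi\to0$. By polynomial boundedness, $\chi(r)\leq r^{-\kappa}$ for $r\geq r_0$, with some rational $\kappa>0$. Where $\beta/\alpha\geq r_0$ we have $A\leq(\alpha/\beta)^\kappa\leq(t/\beta)^\kappa$, so $\varphi=(t/\beta)^\kappa$ works. Where $\beta/\alpha<r_0$ we have $a\asymp(A/\alpha)t^0$, and the first case applies.

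\smallskip
\textit{Step 2. We may assume that $U=V\times(0,1)$ and $N(\partial_t)\leq C$.}

Adding $t/(1+t)$ to $\varphi$, we get $\partial_t\varphi>0$. The limits $\varphi_-(x)<\varphi_+(x)$ of $\varphi$ at the ends of the fibre are bounded and definable. They are $\Cl$ after removing a nowhere dense set from $V$. Take $(\varphi-\varphi_-)/(\varphi_+-\varphi_-)$ as the new last coordinate.

\smallskip
\textit{Step 3. The remaining directions.}

As in the proofs of Theorem \ref{YG}, we look at the worst point of each fibre. Put
$$
M_x(v)=\sup_{0<t<1}N_{(x,t)}(v,0)\in[0,\infty],\quad x\in V,\ v\in\R^{k-1}.
$$
Let $\gamma$ be a definable curve in $V$, and $h$ a finite definable function with $0\leq h\leq M_\gamma(\gamma')$. Choose a definable $\tau$ with values in $(0,1)$ such that $N_{(\gamma,\tau)}(\gamma',0)\geq h/2$. Off a finite set,
$$
h/2\leq N_{(\gamma,\tau)}(\gamma',\tau')+C|\tau'|,
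$$
and the right-hand side is integrable. By Remark \ref{minor}, $\int M_\gamma(\gamma')<\infty$.

Applied to segments parallel to the axes, this shows that each set $\{x\mid M_x(e_i)=\infty\}$ has empty interior. So on a dense open definable subset of $V$, $M$ is an integrable field of seminorms. By induction it is dominated by some $\Psi$. Finally,
$$
N_{(x,t)}(v,r)\leq|d_x\Psi(v)|+C|r|,
$$
so $\Phi(x,t)=2(\Psi(x),Ct)$ dominates $N$.
\end{proof}

\begin{rem}
Take $N=|\omega|$, where $\omega$ is a definable $1$-form that is absolutely integrable along every definable curve. The theorem says that generically $\omega=\sum a_i\,d\Phi_i$, with all $a_i$ and $\Phi_i$ bounded and definable.
\end{rem}

\section{Arc-rectifiable pseudometrics and the Hausdorff distance}

We pass from pseudometrics to seminorms by a definable version of Kirchheim's metric differential \cite{Ki} (compare also the generic local results of \cite{W1}).

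\begin{lem}\label{diff}
Let $\rho$ be an arc-rectifiable pseudometric on a definable open set $U\subset\R^k$. There is an integrable field of seminorms $N$ on a dense open definable $U'\subset U$ such that
\begin{equation}\label{upper}
\rho(\gamma(0),\gamma(1))\leq\int_0^1N_\gamma(\gamma')
\end{equation}
for every $\Cl$ curve $\gamma\colon[0,1]\to U'$.
\end{lem}
\begin{proof}
The limit
$$
N_x(v)=\lim_{h\to0^+}\rho(x,x+hv)/h\in[0,\infty]
$$
exists, is definable, and is positively homogeneous in $v$. Along a segment parallel to $e_i$, the length function is finite and monotone, hence differentiable almost everywhere. So $N_x(\pm e_i)<\infty$ at almost every point of the segment. After removing a closed nowhere dense definable set, we may assume that the $2k$ functions $x\mapsto N_x(\pm e_i)$ are finite and continuous.

Recall that a continuous function whose upper right Dini derivative is at most a continuous function $\psi$ increases by at most $\int\psi$. This applies to $h\mapsto\rho(x,x+he_i)$, with $\psi(h)=N_{x+he_i}(e_i)$. Changing one coordinate at a time, we get $\rho(x,x')\leq C|x-x'|$ locally. Hence $N_x$ is finite and Lipschitz in $v$, locally uniformly in $x$.

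Consequently, if $N$ is discontinuous at $(x,v)$ for some $v$, then $x'\mapsto N_{x'}(v')$ is discontinuous at $x$ for some $v'\in\Q^k$. The definable set of such $x$ is therefore meagre, and so nowhere dense. Let $U'$ be the complement of its closure.

For a $\Cl$ curve in $U'$, the local Lipschitz bound gives
\begin{equation}\label{speed}
\lim_{h\to0^+}\rho(\gamma(t),\gamma(t+h))/h=N_{\gamma(t)}(\gamma'(t)),
\end{equation}
and \eqref{upper} follows by the Dini argument. Applying \eqref{upper} to short segments, we get
$$
\rho(x+hv,x+hv+hw)\leq hN_x(w)+o(h).
$$
Thus $N_x$ is subadditive, and the choice $w=-v$ shows that it is even. Finally, let $\gamma$ be definable. By \eqref{speed}, $N_\gamma(\gamma')$ is almost everywhere at most the derivative of the length function of $\gamma$, which is integrable.
\end{proof}

\begin{thm}\label{main}
Let $\rho$ be a bounded definable pseudometric on a definable set $X$ of dimension $k\geq1$. The following conditions are equivalent:
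\begin{enumerate}
\item $\rho$ is arc-rectifiable;
\item for every $\varepsilon>0$ there is a compact definable $F\colon X\to\mathscr{P}(\R^{k+1})$ with
$$
\rho_F\leq\rho\leq(1+\varepsilon)\rho_F;
$$
\item for some $n$ there is a compact definable $F\colon X\to\mathscr{P}(\R^n)$ with $\rho\asymp\rho_F$;
\item for some $n$ there is a closed definable $F\colon X\to\mathscr{P}(\R^n)$ with $\rho(x,x')\asymp\dK(F(x),F(x'))$.
\end{enumerate}
Moreover, in (2) the values of $F$ can be taken to be Lipschitz graphs over a fixed cube.
\end{thm}
\begin{proof}
Clearly (2) implies (3). In (3) the values of $F$ lie in one ball. On this ball $\jmath$ is bi-Lipschitz and stays away from the pole, so $\dK\asymp\dH$ on its nonempty compact subsets. This gives (4). To see that (4) implies (1), apply Proposition \ref{nec} to $x\mapsto\jmath(F(x))\cup\{\infty\}$.

Assume (1). We first show, by induction on the dimension, that every definable subset of $X$ is covered by the images of finitely many definable Lipschitz maps $(0,1)^k\to(X,\rho)$. Finite sets cause no difficulty. It suffices to treat a cell, which we identify with an open set $U\subset\R^j$, $1\leq j\leq k$.

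Lemma \ref{diff} and Theorem \ref{dom} give a dense open definable $U'\subset U$ and a bounded definable $\Cl$ map $\Phi$ with $N\leq|d\Phi|$ on $U'$. Let $\iota(x)=x/\sqrt{1+|x|^2}$, and apply Theorem \ref{YG} to the set $\{(\iota(x),\Phi(x))\mid x\in U'\}$. Each of the resulting maps has the form $(\iota\circ\pi,\Phi\circ\pi)$, where $\pi\colon(0,1)^j\to U'$ is definable and $\Cl$. We have
$$
N(d\pi(v))\leq|d(\Phi\circ\pi)(v)|\leq C|v|,
$$
so $\pi$ is Lipschitz by \eqref{upper}. These maps, with $k-j$ dummy variables added, cover $U'$. The set $U\setminus U'$ is covered by induction.

Now place the cubes in $\R^k$ at mutual distance at least $1$, and dilate their union. Since $\rho$ is bounded, for any $\delta>0$ we obtain a bounded definable set $Y\subset\R^k$ and a definable $\delta$-Lipschitz surjection $\pi\colon Y\to(X,\rho)$.

It remains to combine the classical Fr\'echet--Kuratowski embedding with McShane's extension formula. On a compact cube $Q\supset Y$ put
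$$
g_x(y)=\inf_{z\in Y}\big(\rho(x,\pi(z))+\delta|y-z|\big),\quad x\in X.
$$
This is a definable family of $\delta$-Lipschitz functions, and $\|g_x-g_{x'}\|_\infty\leq\rho(x,x')$. For $y\in Y$ we have $g_x(y)=\rho(x,\pi(y))$. Taking $y$ with $\pi(y)=x$, we see that $\|g_x-g_{x'}\|_\infty=\rho(x,x')$. By Proposition \ref{graphs}, $F(x)=\Gamma_{g_x}$ satisfies (2) when $\delta$ is small.
\end{proof}

Two consequences are immediate. The first is a dimension reduction for multifunctions, and the second a curve selection principle.

\begin{cor}\label{red}
Let $G\colon X\to\mathscr{P}(\R^n)$ be definable, compact and bounded, with $\dim X=k\geq1$. For every $\varepsilon>0$ there is a compact definable $F\colon X\to\mathscr{P}(\R^{k+1})$ with $\rho_F\leq\rho_G\leq(1+\varepsilon)\rho_F$.
\end{cor}

\begin{cor}
If a bounded definable pseudometric fails condition (3) of Theorem \ref{main}, then so does its restriction to some definable set of dimension one.
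\end{cor}

\begin{ex}\label{spiral}
The metric $|x-x'|^{1/2}$ on $[0,1]$ is not arc-rectifiable. Neither is
$$
\rho(x,x')=\min\{|1/x-1/x'|,\ x+x'\},\qquad\rho(0,x)=x.
$$
Yet the latter induces the usual topology on $[0,1]$, has Hausdorff dimension one, and is locally bi-Lipschitz equivalent to the usual metric away from $0$.
\end{ex}

\section{Isometric realizations}\label{secisom}

In \cite{DP} products carry the sum of the Euclidean norms. For that norm on $\R^k\times\R$, Proposition \ref{graphs} shows that the multifunction constructed above satisfies $\rho_F=\rho$ exactly. For the Euclidean norm this cannot be achieved.

\begin{thm}\label{isom}
There is a compact, one-dimensional, arc-rectifiable semi-algebraic metric space $(X,\rho)$ such that $\rho\neq\rho_F$ for every $n$ and every compact multifunction $F\colon X\to\mathscr{P}(\R^n)$ definable in any o-minimal structure.
\end{thm}
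\begin{proof}
Let $X$ consist of the following functions of $u\in[0,1]$, with the uniform metric:
$$
h_0(u)=0,\quad h_1(u)=u,\quad f_{j,s}(u)=\mathrm{sgn}(j)\,(|j|-|u-s|),
$$
where $j\in\{\pm2,\pm3\}$ and $s\in[0,1]$. A direct computation gives
$$
\rho(f_{j,s},f_{j,s'})=|s-s'|,\quad\rho(f_{j,s},f_{j',s})=|j-j'|,\quad\rho(f_{j,s},h_i)=|j-is|.
$$
Thus $X$ consists of two points and four segments, and it is arc-rectifiable.

Suppose that $\rho=\rho_F$. Write $A_j(s)=F(f_{j,s})$ and $B_i=F(h_i)$. For each $s$, one of the sets $A_{\pm3}(s)$ contains a point at distance $6$ from the other. Hence there are a sign $\sigma$, an open interval $I$ and a $\Cl$ curve $p$ with
$$
p(s)\in A_{3\sigma}(s),\quad d(p(s),A_{-3\sigma}(s))=6,\quad s\in I.
$$
Since $\dH(B_i,A_{-3\sigma}(s))=3+\sigma is$, we get
\begin{equation}\label{far}
d(p(s),B_i)\geq3-\sigma is,\quad s\in I,\ i=0,1.
\end{equation}

Fix $s\in I$. Choose $q\in A_{2\sigma}(s)$, and then $b_i\in B_i$ and $c_i\in A_{-3\sigma}(s)$ for $i=0,1$, such that
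$$
|p(s)-q|\leq1,\quad|q-b_i|\leq2-\sigma is,\quad|b_i-c_i|\leq3+\sigma is.
$$
The bounds add up to $6\leq|p(s)-c_i|$. So they are all attained, and $p(s),q,b_i,c_i$ lie on a line in this order. In particular $b_i=p(s)+(3-\sigma is)\nu$, where the unit vector $\nu=q-p(s)$ does not depend on $i$.

By \eqref{far}, the function $s'\mapsto|p(s')-b_i|+\sigma is'$ has a minimum at $s$. Differentiating, we obtain $\langle\nu,p'(s)\rangle=\sigma i$ both for $i=0$ and for $i=1$, which is absurd.
\end{proof}

\begin{rem}
The obstruction comes from definability. Without it, every arc-rectifiable pseudometric has an isometric realization, by the device behind Whitney's example \cite{Wh}. Let $g_x,Q,\delta$ be as in the proof of Theorem \ref{main}. Assouad's embedding theorem \cite{A} gives a continuous $\kappa\colon Q\to\R^n$ with
$$
|\kappa(y)-\kappa(y')|^2\geq2\delta(\sup\rho)|y-y'|.
$$
If $\Delta=|g_x(y)-g_{x'}(y)|$, then $|g_x(y)-g_{x'}(y')|^2\geq\Delta^2-2\Delta\delta|y-y'|$. Hence the sets $F(x)=\{(\kappa(y),g_x(y))\mid y\in Q\}$ satisfy $\rho_F=\rho$.
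\end{rem}

\section{The dimension of the target space}\label{secdim}

We end by showing that $k+1$ is optimal in Theorem \ref{main}, and hence also in Corollary \ref{red}. In this section the field of exponents is assumed to be $\Q$ (\footnote{The same proof works for any field of exponents over which $\R$ has infinite dimension.}).

\begin{thm}\label{dim}
For every $k\geq1$ there is a $k$-dimensional, bounded, arc-rectifiable semi-algebraic metric space $(X,\rho)$ with the following property. If $F\colon X\to\mathscr{P}(\R^n)$ is compact and definable and $\rho_F\asymp\rho$, then $n\geq k+1$.
\end{thm}

In the example, a $1$-form with rationally independent coefficients accounts for $k$ coordinates of the target. A continuum of scales accounts for one more. To make this precise we need three lemmas.

Put $m=k+1$. Fix $w\in(0,\infty)^m$ with $w_1=1$ and with coordinates linearly independent over $\Q$. We say that a property holds \textit{near $w$} if it holds, for some $\eta\in(0,1)$, on the open set
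$$
W_\eta=\{u\in(0,\infty)^m\mid u_1<\eta,\ u_1^{w_i+\eta}<u_i<u_1^{w_i-\eta}\text{ for }i\geq2\}.
$$
We write $o(1)$ for a quantity tending to zero along $u=(t^{w_1},\dots,t^{w_m})$ as $t\to0^+$. The covector $\sum c_i\,du_i/u_i$ is identified with $c\in\R^m$, and likewise for exterior products.

\begin{lem}\label{ord}
A definable function $f$ on $\R^m$ either vanishes near $w$, or has constant sign and satisfies $|f|\asymp u^\alpha$ near $w$, for a unique $\alpha=:\ord f\in\Q^m$. In the second case $f$ is $\Cl$ near $w$ and $df/f=\alpha+o(1)$.
\end{lem}
\begin{proof}
On $W_\eta$ we have $u^\beta=u_1^{\langle w,\beta\rangle+O(\eta)}$, and $\langle w,\beta\rangle\neq0$ for $\beta\in\Q^m\setminus\{0\}$. This gives uniqueness.

Existence is proved by induction on the number of variables, the case of one variable being standard. Write $u=(u',u_m)$. By induction and the preceding observation, every definable $\theta(u')$ has constant sign near $w$, and satisfies there either $|\theta|<u_m/2$ or $|\theta|>2u_m$. Take a cell decomposition refining the partition of Theorem \ref{prep}. Apply the induction hypothesis to the characteristic functions of the base cells, and the last remark to the functions bounding the cells. We find that one cell contains some $W_\eta$. There $f=A|u_m-\theta|^\mu e$, and $|u_m-\theta|\asymp u_m$ or $|u_m-\theta|\asymp|\theta|$ near $w$. The first assertion follows.

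Applied to characteristic functions, it shows that one piece of any finite definable partition contains some $W_\eta$. In particular, a nowhere dense definable set misses some $W_\eta$. So $f$ is $\Cl$ near $w$.

The definable function $h=u_i\partial_if/f-\alpha_i$ is the derivative of the bounded function $\log|f/u^\alpha|$ with respect to $\log u_i$. If $h\neq o(1)$, the first assertion shows that $h$ has constant sign and is bounded away from zero on some $W_\eta$. This is impossible, since in logarithmic coordinates $W_\eta$ contains arbitrarily large balls.
\end{proof}

For a tuple $y=(y_1,\dots,y_j)$ of definable functions, let $V(y)$ be the set of orders of the functions $G(y)$ that are nonzero near $w$, where $G$ is definable. It is a linear subspace of $\Q^m$. The next lemma rests on a special case of the valuation (or Wilkie) inequality \cite{vdD}, whose short proof we include.

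\begin{lem}\label{wedge}
If $dy_1\wedge\dots\wedge dy_j\neq0$ near $w$, then $\dim V(y)=j$ and
$$
dy_1\wedge\dots\wedge dy_j=J\cdot(\beta_1\wedge\dots\wedge\beta_j+o(1)),
$$
where $\beta_1,\dots,\beta_j$ is a basis of $V(y)$ and $J$ is a definable function with $\ord J\in V(y)$.
\end{lem}
\begin{proof}
We first show that adding one function $z$ to any tuple $y$ raises $\dim V(y)$ by at most one. By Theorem \ref{prep}, $V(y,z)$ is spanned by $V(y)$ and the orders of functions $z-\theta(y)$. Suppose that two of these functions have different orders. Then the larger function has the same order as their difference, and this order lies in $V(y)$. So at most one of the orders lies outside $V(y)$.

Complete $y$ by $m-j$ of the coordinates $u_i$ to a map $\hat y$ with nonzero Jacobian near $w$. On the definable set where $\hat y$ is a local diffeomorphism, its fibres are uniformly finite. So this set splits into finitely many definable pieces on which $\hat y$ is injective. Thus $u$ is a definable function of $\hat y$ near $w$, and $V(\hat y)=\Q^m$. Since $V(\varnothing)=0$, each of the $m$ functions raises the dimension by exactly one. Hence $\dim V(y)=j$.

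Choose $z_i=Z_i(y)$, $i\leq j$, whose orders $\beta_i$ form a basis of $V(y)$. Since $y$ is a submersion, nowhere dense sets have nowhere dense pre-images. Therefore the $Z_i$ are $\Cl$ around $y(u)$ for $u$ near $w$. By the chain rule,
$$
\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_j}{z_j}=G(y)\,dy_1\wedge\dots\wedge dy_j
$$
with $G$ definable. The left-hand side is $\beta_1\wedge\dots\wedge\beta_j+o(1)$ by Lemma \ref{ord}. Take $J=1/G(y)$.
\end{proof}

Fix $\lambda_1=1$ and $\lambda_2,\dots,\lambda_k\in(0,1)$ such that $\lambda_1,\dots,\lambda_k$ are linearly independent over $\Q$. Put $\Lambda=(\lambda_1,\dots,\lambda_k,0)$ and $V_0=\Q^k\times\{0\}$. A rational linear form vanishing at $\Lambda$ vanishes on $V_0$. So any subspace of $\Q^m$ whose real span contains $\Lambda$ contains $V_0$.

\begin{lem}\label{form}
Let $y,\nu$ be definable maps to $\R^n$ with $|\nu|=1$, and let $b$ be a definable function, nonzero near $w$. Suppose that
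$$
\omega:=\sum_{i=1}^n\nu_i\,dy_i=b\,(\Lambda+o(1)).
$$
If $n\leq k$, then $\ord b\in V_0$.
\end{lem}
\begin{proof}
After renumbering, let $dy_1,\dots,dy_j$ be a maximal subfamily that is independent near $w$. Then $\omega\wedge dy_1\wedge\dots\wedge dy_j=0$. Using Lemma \ref{wedge} and passing to the limit, we get $\Lambda\wedge\beta_1\wedge\dots\wedge\beta_j=0$. Thus $V(y_1,\dots,y_j)\supset V_0$, which forces $j=n=k$ and $V(y)=V_0$.

We may assume that $|\nu_1|\geq1/\sqrt n$ near $w$. We have
$$
\omega\wedge dy_2\wedge\dots\wedge dy_k=\nu_1\,dy_1\wedge\dots\wedge dy_k.
$$
Apply Lemma \ref{wedge} to $(y_2,\dots,y_k)$ and to $y$. The identity becomes
$$
bJ'\,(\Lambda\wedge\beta_2'\wedge\dots\wedge\beta_k'+o(1))=\nu_1J\,(\beta_1\wedge\dots\wedge\beta_k+o(1)),
$$
with $\ord J,\ord J'\in V_0$. The vector $\Lambda$ is not in the span of $k-1$ rational vectors, so both brackets have nonzero limits. Hence $\ord b=\ord J-\ord J'\in V_0$.
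\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Let $X=\{x\in(0,1/2)^k\mid x_1<x_i\text{ for }i\geq2\}$. For $a\in X$ put
\begin{gather*}
\ell_a(v)=\sum_{i=1}^k\lambda_i\frac{a_1}{a_i}v_i,\qquad\phi_a(r)=\min\{r,\,a_1^3\sqrt r\},\\
g_a(x)=\max\big\{0,\ a_1^5-\phi_a(|\ell_a(x-a)|)-a_1^2|x-a|\big\},
\end{gather*}
and define
$$
\rho(x,x')=\sup_{a\in X}|g_a(x)-g_a(x')|.
$$
This is a semi-algebraic metric, since $g_x$ has a strict maximum at $x$. The functions $g_a$ are $(k+1)$-Lipschitz, so $\rho$ is bounded and arc-rectifiable. Below, $c$ and $C$ denote positive constants that may change from line to line.

\smallskip
\textit{Step 1. Two estimates.}

Taking $a=x$, we get
\begin{equation}\label{low}
\rho(x,x+se_1)\geq x_1^3\sqrt s,\quad x_1^6\leq s\leq x_1^4.
\end{equation}
On the other hand,
\begin{equation}\label{up}
\rho(x,x+v)\leq C\big(\phi_x(|\ell_x(v)|)+x_1^2|v|\big),\quad|v|\leq x_1^3.
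\end{equation}
Indeed, $g_a$ vanishes outside the ball with centre $a$ and radius $a_1^3<a_1/4$. So only points $a$ with $a_1\asymp x_1$ and $|a-x|\leq Cx_1^3$ matter. For these,
$$
\left|\frac{a_1}{a_i}-\frac{x_1}{x_i}\right|\leq\frac{|a_1-x_1|+|a_i-x_i|}{a_i}\leq Cx_1^2.
$$
Since $\phi_a$ is increasing, subadditive and $1$-Lipschitz,
$$
|g_a(x+v)-g_a(x)|\leq\phi_a(|\ell_a(v)|)+a_1^2|v|\leq\phi_a(|\ell_x(v)|)+Cx_1^2|v|.
$$
As $\phi_a\leq C\phi_x$, this proves \eqref{up}.

\smallskip
\textit{Step 2. Points of $F$ moving with a prescribed speed.}

Let $\rho_F\asymp\rho$, and consider $u=(x,s)$ in
$$
\Omega=\{(x,s)\mid x\in X,\ x+se_1\in X,\ x_1^6<s<x_1^4\}.
$$
Choose $p$ realizing $\dH(F(x),F(x+se_1))$, and put
$$
f(\sigma)=d(p,F(x+\sigma e_1)),\qquad\tilde f(r)=\frac{f(rs)}{x_1^3\sqrt s},\quad0\leq r\leq1.
$$
By \eqref{low} and \eqref{up},
$$
|\tilde f(1)-\tilde f(0)|\geq c,\qquad|\tilde f(r)-\tilde f(r')|\leq C\sqrt{|r-r'|}.
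$$
The sets $\{\tilde f'>T\}$ and $\{\tilde f'<-T\}$ have together at most $M$ connected components, where $M$ does not depend on $u,p,T$. If such a component has length $l$, and $\tilde f$ varies by $\Delta$ on it, then $Tl\leq\Delta\leq C\sqrt l$. Hence $\Delta\leq C^2/T$. For $T=2MC^2/c$ these components carry a variation of at most $c/2$. So $c/2\leq|\tilde f'(r)|\leq T$ for some $r\in(0,1)$.

We have found $\sigma\in(0,s)$ at which $f$ is differentiable and, uniformly in $u$,
\begin{equation}\label{slope}
|f'(\sigma)|\asymp x_1^3/\sqrt s.
\end{equation}
Since $f\geq0$ and $f'(\sigma)\neq0$, we have $f(\sigma)>0$. Put $z=x+\sigma e_1$, let $y\in F(z)$ be a point nearest to $p$, and let $\nu=(y-p)/|y-p|$. By definable choice, $p,\sigma,z,y,\nu$ and $f'(\sigma)$ are definable functions of $u\in\Omega$.

\smallskip
\textit{Step 3. The form $\omega=\sum\nu_i\,dy_i$.}

Fix a point $u$ around which $y$ and $z$ are $\Cl$, and a vector $\xi\in\R^m$. Symbols without an argument refer to this $u$. Put $\zeta=dz(\xi)$ and $l=\ell_z(\zeta)$. Then $\ell_z(\zeta-le_1)=0$ and $|\zeta-le_1|\leq C|\zeta|$. So \eqref{up}, applied at the point $z+hle_1$, gives
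$$
\rho(z(u+h\xi),z+hle_1)\leq Cx_1^2|h||\zeta|+o(h),\quad h\to0.
$$
Since $y(u+h\xi)\in F(z(u+h\xi))$, it follows that
$$
|y(u+h\xi)-p|\geq f(\sigma+hl)-Cx_1^2|h||\zeta|+o(h).
$$
The left-hand side equals $f(\sigma)+h\omega(\xi)+o(h)$. Using both signs of $h$, we conclude that
\begin{equation}\label{omega}
|\omega(\xi)-f'(\sigma)\ell_z(dz(\xi))|\leq Cx_1^2|dz(\xi)|.
\end{equation}

Now choose $w$ with $w_2,\dots,w_k\in(0,1)$ and $w_{k+1}\in(4,6)$. Then $\Omega$ contains some $W_\eta$. As $z_i\asymp u_i$ for $i\leq k$, Lemma \ref{ord} gives $dz_i=z_i(e_i+o(1))$. So the forms $dz_i$ stay bounded, and
$$
\ell_z(dz)=z_1\sum_{i=1}^k\lambda_i\frac{dz_i}{z_i}=z_1(\Lambda+o(1)).
$$
Put $b=z_1f'(\sigma)$. By \eqref{slope}, $|b|\asymp x_1^4/\sqrt s$. Since $w_{k+1}>4$, we have $x_1^2/b=o(1)$. Thus \eqref{omega} reads
$$
\omega=b\,(\Lambda+o(1)).
$$
The last coordinate of $\ord b$ is $-1/2$, so $\ord b\notin V_0$. By Lemma \ref{form}, $n\geq k+1$.
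\end{proof}

\begin{rem}
Polynomial boundedness enters the proof of Theorem \ref{main} only through Lemma \ref{two} and the first part of the proof of Theorem \ref{dom}, up to the end of Step 1. We do not know whether Theorem \ref{main} holds in every o-minimal structure.
\end{rem}

\end{document}
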